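# Nearly Tight Query Bounds for Estimating Many Effective Resistances in Rapidly Mixing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rapidly mixing graph, the effective resistance of one vertex pair can be estimated with few adjacency list queries, and the optimal number is essentially known. Applications usually involve many pairs. We ask how much can be saved by handling them together.

We determine the query complexity of estimating $k\le n$ resistances in simple graphs with at most $n$ vertices, at most $m\le n^2$ edges and relaxation time at most $\kappa$, up to a factor $\mathrm{poly}(\kappa\log(n/\varepsilon))$. For small additive error $\varepsilon$ it is
$$\min\{m,\ k\varepsilon^{-2/3},\ \sqrt{nk/\varepsilon}\}.$$
For small relative error $\varepsilon\ge 1/n$ it is
$$\min\{m,\ k/\varepsilon^{2},\ k/\varepsilon+(n^2k/\varepsilon^2)^{1/3}\}.$$
The bounds for $k=n$ also hold for every larger $k$. Our lower bounds lose only constant factors, and hold once $\kappa$ exceeds an absolute constant. The upper bounds come from a new algorithm that shares one sample of edges among all pairs. All bounds count queries, not running time.

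## 1 Introduction

The *effective resistance* $R_G(s,t)$ is the voltage between $s$ and $t$ when every edge of $G$ is a unit resistor and one unit of current flows from $s$ to $t$. It serves as a distance between vertices and as a sampling weight in graph sparsification [15]. On a large graph, one would like to estimate it without reading every edge.

Peng, Lopatta, Yoshida and Goranci [14] showed that this is possible when the random walk on $G$ mixes rapidly. If the relaxation time is at most $\kappa$, their main algorithm estimates one resistance to additive error $\varepsilon$ with $\mathrm{poly}(\kappa/\varepsilon)$ queries. The optimal dependence on $\varepsilon$ is now known to be $\varepsilon^{-2/3}$ for additive error and $\varepsilon^{-2}$ for relative error, up to logarithmic factors [6, 7].

Peng et al. recommend local algorithms when few pairs are needed, and their experiments treat a thousand pairs one at a time. Given $k$ pairs, one can pay the single-pair price $k$ times, or one can process the whole graph once. This leaves the following question.

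> *For how many pairs is it optimal to run a local algorithm on each pair separately, and what is the best one can do beyond that point?*

We use the *adjacency list* model of [14]. The vertex set is known, the lists are in arbitrary order, and each of the following operations costs one query:

- *degree query:* learn $\deg(v)$ for a chosen vertex $v$;
- *neighbor query:* learn the $i$-th entry in the list of a chosen vertex $v$;
- *uniform sampling:* receive a uniformly random vertex.

**Our contributions.** Consider simple connected graphs with at most $n$ vertices, at most $m\le n^2$ edges and relaxation time at most $\kappa$. Let $\bar k=\min\{k,n\}$, and define
$$F_{\rm add}=\min\Big\{m,\ \frac{\bar k}{\varepsilon^{2/3}},\ \sqrt{\frac{n\bar k}{\varepsilon}}\Big\},\qquad
F_{\rm rel}=\min\Big\{m,\ \frac{\bar k}{\varepsilon^{2}},\ \frac{\bar k}{\varepsilon}+\Big(\frac{n^2\bar k}{\varepsilon^2}\Big)^{1/3}\Big\}.$$
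Assume that $n$, $m$, $\kappa$ and $1/\varepsilon$ exceed an absolute constant.

- We prove that estimating $k$ resistances takes $\Omega(F_{\rm add})$ queries for additive error $\varepsilon$, and $\Omega(F_{\rm rel})$ queries for relative error $\varepsilon\ge1/n$ (Theorem 4.1).
- We match both bounds up to a factor $\mathrm{poly}(\kappa\log(n/\varepsilon))$ (Theorem 5.1 and Corollary 5.5). In the setting of [14], where $\kappa$ is polylogarithmic in $n$, this factor is polylogarithmic.

Leaving aside the option of reading all $m$ edges, the regimes are as follows.

| Error | Number of pairs | Queries |
|---|---|---|
| additive | $k\le n\varepsilon^{1/3}$ | $k\varepsilon^{-2/3}$ |
| additive | $n\varepsilon^{1/3}\le k\le n$ | $\sqrt{nk/\varepsilon}$ |
| additive | $k\ge n$ | $n/\sqrt\varepsilon$ |
| relative | $k\le n\varepsilon^{2}$ | $k/\varepsilon^{2}$ |
| relative | $n\varepsilon^{2}\le k\le n\sqrt\varepsilon$ | $(n^2k/\varepsilon^2)^{1/3}$ |
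| relative | $n\sqrt\varepsilon\le k\le n$ | $k/\varepsilon$ |
| relative | $k\ge n$ | $n/\varepsilon$ |

Thus separate runs are nearly optimal up to $n\varepsilon^{1/3}$ pairs for additive error, and up to $n\varepsilon^2$ pairs for relative error. After that, the cost first grows like $\sqrt k$ and $k^{1/3}$, respectively. For relative error it then becomes linear in $k$ a second time.

As an example, take dense graphs with $\kappa$ a large constant, and ignore logarithmic factors. For $n$ pairs and additive error $1/n$, separate runs cost $n^{5/3}$ queries, while the optimum is $n^{3/2}$. For $n^{3/4}$ pairs and relative error $n^{-1/2}$, separate runs cost $n^{7/4}$ and estimating all pairs costs $n^{3/2}$, while the optimum is $n^{5/4}$.

## 2 Related work

*A single pair.* Andoni, Krauthgamer and Pogrow [2] gave a local algorithm for regular expanders, and Peng et al. [14] treated arbitrary degrees. Improvements followed in [16, 6, 17]. Cui, Wang and Wei [6] obtained the exponent $2/3$ for additive error.

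The closest work to ours is by Cui, Wei and Yang [7]. They determine the single-pair query complexity for additive error up to logarithmic factors, including its dependence on $\kappa$ and on the degrees of the pair. They also prove an $\Omega(\varepsilon^{-2})$ bound for relative error. We use their algorithm when $k$ is small. Without a mixing assumption, Cai, Chen and Peng [5] showed that even one pair needs $\Omega(n)$ queries.

*All pairs.* On expanders, a data structure for all resistances with relative error $\varepsilon$ can be built in time $\tilde O(m+n/\varepsilon^2)$ [13], $\tilde O(m/\varepsilon)$ [10], or $\tilde O(\min\{m+n\varepsilon^{-3/2},\sqrt{nm}/\varepsilon\})$ [17]. Here $\tilde O$ hides logarithmic factors. These results optimize running time, which we do not.

*Sketches.* Spectral sketches [1, 12] store degrees exactly and sample about $1/\varepsilon$ edges per vertex. They give resistance sketches of size $\tilde O(n/\varepsilon)$ [12], and $\Omega(n/\varepsilon)$ bits are necessary [8]. The last row of our table is the query analogue of these results, so that row is to be expected. We know of no earlier work that finds the optimal dependence on $k$, or the bound $n/\sqrt\varepsilon$ for additive error.

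*Techniques.* Hiding edge swaps in adjacency lists is a standard device, used for resistances in [5, 7]. In particular, the lower bound of [7] rests on the difficulty of counting hidden swaps. Our first gadget is a 2-lift in the sense of Bilu and Linial [4], and our anti-concentration step is Erdős's argument for the Littlewood–Offord problem [11]. Our algorithm combines the series expansion of [14] with edge sampling as in [15, 1]. Its variance analysis is related to that of bidirectional estimators [3, 6].

## 3 Preliminaries

All graphs are simple, undirected, unweighted and connected. We write $\mathbf A$ for the adjacency matrix, $\mathbf D$ for the diagonal degree matrix and $\mathbf L=\mathbf D-\mathbf A$ for the Laplacian. For $s\ne t$, let $\chi_{s,t}=\mathbf 1_s-\mathbf 1_t$.

**Definition 3.1.** A *potential* for $(s,t)$ is a vector $f$ with $\mathbf Lf=\chi_{s,t}$. It is unique up to an additive constant, and $R_G(s,t)=f(s)-f(t)$.

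Let $d_{s,t}=\min\{\deg(s),\deg(t)\}$. Identifying all vertices other than the endpoint of smaller degree cannot increase the resistance. Hence
$$R_G(s,t)\ge 1/d_{s,t}.\tag{1}$$

**Random walks.** Let $\mathbf P=\mathbf D^{-1}\mathbf A$, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$, and let $\lambda=\max_{j\ge2}|\lambda_j|$. The *relaxation time* is $1/(1-\lambda)$. Put $\mathbf H_i=\mathbf P^i\mathbf D^{-1}$, so that $\mathbf H_i(u,v)=\mathbf P^i(u,v)/\deg(v)$. This matrix is symmetric, and
$$\mathbf H_i(u,v)\le\frac1{\deg(v)},\qquad \sum_v\deg(v)\,\mathbf H_i(u,v)=1,\qquad \mathbf H_{j-1}\mathbf A\mathbf H_{i-j}=\mathbf H_i\quad(1\le j\le i).\tag{2}$$

**Definition 3.2.** In the *$k$-pair problem*, an algorithm receives $n,m,\kappa,\varepsilon$ and a list of at most $k$ vertex pairs. It has query access to a graph with at most $n$ vertices, at most $m$ edges and relaxation time at most $\kappa$. For each listed pair, with probability at least $2/3$, its estimate must be within $\varepsilon$ of $R_G(s,t)$ (*additive error*) or within $\varepsilon R_G(s,t)$ of it (*relative error*). Its *cost* is its expected number of queries on a worst-case input.

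**Lemma 3.3** (after [14]). *Let $0<\varepsilon<1$ and $\ell=\lceil\kappa\ln(4\kappa/\varepsilon)\rceil$. If the relaxation time is at most $\kappa$, then*
$$\Big|R_G(s,t)-\sum_{i=0}^{\ell-1}\big(\mathbf H_i(s,s)-2\mathbf H_i(s,t)+\mathbf H_i(t,t)\big)\Big|\le\frac{\varepsilon}{2d_{s,t}}.$$

*Proof.* Let $\alpha_j$ be the coordinates of $\mathbf D^{-1/2}\chi_{s,t}$ in an orthonormal eigenbasis of $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Then $\alpha_1=0$ and $\sum_j\alpha_j^2\le2/d_{s,t}$. The $i$-th summand equals $\sum_{j\ge2}\alpha_j^2\lambda_j^i$, and $R_G(s,t)=\sum_{j\ge 2}\alpha_j^2/(1-\lambda_j)$. So the error is at most $(2/d_{s,t})\lambda^\ell/(1-\lambda)\le 2\kappa e^{-\ell/\kappa}/d_{s,t}\le\varepsilon/(2d_{s,t})$. ∎

**Theorem 3.4** ([7, Theorems 1.4 and 6.3]). *If $\lambda_2\le1-1/\kappa$ and $\delta>0$ is sufficiently small, then $R_G(s,t)$ can be estimated to additive error $\delta$, with probability at least $2/3$, using*
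$$\min\{\kappa\delta^{-2/3},\ \kappa^3(\delta d_{s,t})^{-2}\}\cdot\mathrm{polylog}(n\kappa/\delta)$$
*queries in expectation.*

By (1), the choice $\delta=\varepsilon/d_{s,t}$ gives relative error $\varepsilon$ with $\kappa^3\varepsilon^{-2}\,\mathrm{polylog}(n\kappa/\varepsilon)$ queries.

## 4 The Lower Bounds

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$, let $n,m,\kappa,1/\varepsilon\ge C_0$, and let $m\le n^2$.*

1. *Every algorithm for the $k$-pair problem with additive error $\varepsilon$ has cost $\Omega(F_{\rm add})$.*
2. *If $\varepsilon\ge1/n$, every algorithm for the $k$-pair problem with relative error $\varepsilon$ has cost $\Omega(F_{\rm rel})$.*

**High-level idea.** Each pair gets its own gadget, which hides many independent bits. A gadget with about $a$ vertices of degree about $z\ge a$ can hide about $a^2$ bits, each of which moves the resistance by about $(az)^{-2}$. The resistance then fluctuates by about $1/(az^2)$, and reducing this uncertainty takes about $az$ queries.

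The $k$ gadgets must fit into $n$ vertices, which forces $a\le n/k$. This constraint produces the thresholds in the table. Section 5 shows that no other construction does substantially better.

### 4.1 A bound based on hidden switches

A *switch* consists of four vertices and two different perfect matchings on them, labeled $0$ and $1$.

**Definition 4.2.** A *$(g,B,b)$-family* consists of a vertex set, a set of *fixed* edges, and $g$ groups of $B$ switches each. For $x\in\{0,1\}^{gB}$, the graph $G_x$ contains the fixed edges and, for each switch, the matching selected by its bit. We require that:

- every $G_x$ is simple and connected;
- a vertex that lies in $r$ switches has at least $r(b-1)$ fixed edges.

Degrees do not depend on $x$.

**Lemma 4.3.** *Consider a $(g,B,b)$-family with pairs $(s_1,t_1),\dots,(s_g,t_g)$. Suppose that changing any bit of group $i$ from $0$ to $1$ increases $R_{G_x}(s_i,t_i)$ by at least $\eta>0$, whatever the other bits are. Then estimating each of the $g$ resistances to additive error $\eta\sqrt B/12$, each with probability at least $2/3$, has cost at least $gBb/12$.*

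*Proof.* Choose $x$ uniformly at random. For each switch and each of its four vertices $v$, reserve a *block* of $b$ positions in the list of $v$. The block holds the switch edge at $v$ and $b-1$ fixed edges. Blocks are disjoint, and each is shuffled uniformly, independently of the others and of $x$. The remaining fixed edges go in a fixed order.

A block is *hit* if the algorithm queries the position of its switch edge. A bit is *read* if one of its four blocks is hit. We treat uniform samples as part of the algorithm's coins, and we may assume that no query is repeated.

*Many bits must be read.* Fix $i$. Condition on the coins, the shuffles and the bits outside group $i$. The algorithm is now a decision tree on the bits of group $i$. At each leaf the estimate is fixed, and the unread bits are independent and uniform.

Consider a leaf with $B'\ge B/2$ unread bits. Let $S\subseteq\{0,1\}^{B'}$ be the set of their values for which the estimate is correct. Each step along a chain in $S$ raises the resistance by at least $\eta$. So a chain has at most $1+\sqrt B/6$ elements. We apply Lemma A.2 in two cases:

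- If $\sqrt B<6$, then $S$ is an antichain and has density at most $1/2$.
- Otherwise chains have at most $\sqrt B/3$ elements, and the density is at most $(\sqrt B/3)/\sqrt{B/2}<1/2$.

Let $U_i$ be the number of bits read in group $i$. The success probability for pair $i$ is therefore at most $\frac12+\frac12\Pr[U_i>B/2]$. Since it is at least $2/3$, we get $\mathbb E\,U_i\ge B/6$. Hence the expected number of blocks hit is at least $gB/6$.

*Hitting a block is expensive.* Fix a block, and condition on $x$, the coins and all other shuffles. Successive queries to this block reveal its entries in a uniformly random order. The rank $J$ of the switch edge in this order is uniform on $\{1,\dots,b\}$. It is independent of the relative order of the other entries, on which we also condition.

Let $M\le b$ be the number of queries the algorithm makes to the block when $J=b$. The block is hit exactly when $J\le M$, which has probability $M/b$. The expected number of queries to the block is at least
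$$\mathbb E\min\{J,M\}=M-\frac{M(M-1)}{2b}\ge\frac M2 .$$
So the expected number of queries to each block is at least $b/2$ times the probability that it is hit. Summing over the blocks gives $gBb/12$. ∎

### 4.2 Graphs based on mirror symmetry

We first describe a frame that makes the graph mix rapidly for every choice of bits. Let $y\ge4$ and $z\ge2$ be powers of two. A *core* is a possibly disconnected graph on at most $y$ vertices, each of which is *inner* or a *source*. Each inner vertex has at most $z$ neighbors in the core. Each source has at least one neighbor, and all its neighbors are inner.

To *frame* the core, we proceed as follows:

- Add a set $Y$ of $y$ vertices and a set $Z$ of $z$ vertices.
- Join each vertex of $Z$ to all of $Y$ and to all inner vertices.
- Partition each of $Y$ and $Z$ into cliques of size $\min\{y,z\}$.

**Lemma 4.4.** *A framed core is connected. It has at most $2y+z$ vertices, at most $4yz$ edges, and relaxation time at most $2^{14}$.*

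*Proof.* Connectivity and the vertex count are immediate. There are at most $yz$ core edges, at most $2yz$ edges leaving $Z$, and at most $yz$ clique edges.

Each of the following moves of the random walk has probability at least $1/4$:

- from a source to the inner vertices;
- from an inner vertex, or a vertex of $Y$, to $Z$;
- from a vertex of $Z$ to $Y$;
- from a vertex of the larger of $Y,Z$ (say $Y$ if they are equal) to the same set.

From any vertex, $Y$ is reached in at most three such moves. From $Y$, one can return to $Y$ in exactly two moves and also in exactly three. So the walk is in $Y$ at time $5$ with probability at least $4^{-5}$. The next step reaches any given vertex of $Z$ with probability at least $1/(2z)$.

Therefore $\mathbf P^6=2^{-11}\mathbf U+(1-2^{-11})\mathbf S$, where every row of $\mathbf U$ is uniform on $Z$ and $\mathbf S$ is stochastic. A left eigenvector $\mu$ for $\lambda_j$, $j\ge2$, has coordinate sum zero, so $\mu\mathbf U=0$. Taking $\ell_1$ norms gives $|\lambda_j|^6\le1-2^{-11}$. Hence $\lambda\le1-2^{-14}$. ∎

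Our cores consist of $g$ disjoint copies of a gadget, with one group of switches per copy. The vertices of a gadget come in mirror pairs $v,\bar v$, and the listed pair is a mirror pair $(s,\bar s)$.

For every $x$, swapping the mirror pairs of one copy and fixing all other vertices will be an automorphism of $G_x$. Averaging a potential for $(s,\bar s)$ with its negated mirror image then gives a potential $f$ such that
$$f(\bar v)=-f(v)\ \text{ in this copy},\qquad f=0\ \text{ outside it},\qquad R_{G_x}(s,\bar s)=2f(s).\tag{3}$$

**The first gadget: signed cliques.** Let $g,a,c,z$ be powers of two with $2\le c\le a$ and $z\ge2c$. The gadget has a set $U$ of $a$ inner vertices, a mirror set $\bar U$ of inner vertices, and two sources $s,\bar s$. Fixed edges join $s$ to all of $U$ and $\bar s$ to all of $\bar U$.

Partition $U$ into parts of size $c$. For every two vertices $u,v$ in the same part, add a switch with matching $\{uv,\bar u\bar v\}$ for bit $1$ and $\{u\bar v,\bar uv\}$ for bit $0$. Frame $g$ copies of this gadget with $y=4ga$ and the given $z$.

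**Lemma 4.5.** *On these graphs, estimating the $g$ resistances has cost at least $gaz/48$ for each of the following guarantees:*
$$\text{additive error }\ \frac{\sqrt{ac}}{27a^2z^2},\qquad\qquad\text{relative error }\ \frac{\sqrt{c/a}}{108z^2}.$$

*Proof.* An inner vertex lies in $c-1$ switches and has $z+1$ fixed edges. So we have a $(g,B,b)$-family with $B=a(c-1)/2\ge ac/4$ and $b=z/c$.

Fix a copy, and let $f$ be the potential from (3). Put $\theta_{uv}=1$ if the switch on $u,v$ has bit $1$, and $\theta_{uv}=-1$ otherwise. The equation $\mathbf Lf=\chi_{s,\bar s}$ gives
$$af(s)=1+\sum_{u\in U}f(u),\qquad (z+c)f(u)=f(s)+\sum_v\theta_{uv}f(v),$$
where $v$ ranges over the other $c-1$ vertices in the part of $u$. Also $f(s)>0$.

Applying the second equation at a vertex maximizing $|f(u)|$ shows that $|f(u)|\le f(s)/z$ on $U$. Substituting this back gives $(z+c)f(u)\ge f(s)/2$, so $f(u)\ge f(s)/(3z)$. The first equation now yields $1/a\le f(s)\le2/a$. Thus, for all values of the bits,
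$$f(u)\ge\frac1{3az}\quad(u\in U),\qquad R_{G_x}(s,\bar s)\le\frac4a.\tag{4}$$

Change the bit on $u,v$ from $0$ to $1$, and use primes for the new graph. We have $f'^\top\mathbf Lf=R'$ and $f'^\top\mathbf L'f=R$. The degrees are unchanged, so
$$R'-R=f'^\top(\mathbf A'-\mathbf A)f=4\big(f'(u)f(v)+f'(v)f(u)\big)\ge\frac{8}{9a^2z^2}.$$

Apply Lemma 4.3 with this value of $\eta$. We have $\eta\sqrt B/12\ge\sqrt{ac}/(27a^2z^2)$ and $gBb/12\ge gaz/48$, which proves the additive statement. By (4), the stated relative error implies the stated additive error. ∎

**The second gadget: a single switch.** Let $g\ge1$ and $z\ge2$ be powers of two. The gadget has four inner vertices $s,\bar s,u,\bar u$ and one switch. Its matching is $\{su,\bar s\bar u\}$ for bit $1$ and $\{s\bar s,u\bar u\}$ for bit $0$. Frame $g$ copies with $y=4g$ and the given $z$.

**Lemma 4.6.** *On these graphs, estimating the $g$ resistances to relative error $1/(24z)$ has cost at least $gz/12$.*

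*Proof.* This is a $(g,1,z)$-family. We use (3) in both cases.

- For bit $0$, we get $(z+2)f(s)=1$, so $R=2/(z+2)$.
- For bit $1$, we get $(z+1)f(s)-f(u)=1$ and $(z+1)f(u)=f(s)$, so $R=2(z+1)/(z(z+2))$.

The increase is $\eta=2/(z(z+2))$, and $R\le2/z$ in both cases. Relative error $1/(24z)$ therefore implies additive error at most $1/(12z^2)\le\eta/12$. Apply Lemma 4.3. ∎

### 4.3 Choosing the parameters

**Claim 4.7.** *There is an absolute constant $C$ such that the following holds for all real $g,a,z\ge1$. Each task below has cost at least $gaz/C$, for at most $g$ pairs, on graphs with at most $C(ga+z)$ vertices, at most $Cgaz$ edges and relaxation time at most $2^{14}$:*

1. *additive error $1/(Caz^2)$, if $a\le z$;*
2. *relative error $1/(C\sqrt{az^3})$, if $z\le a$;*
3. *relative error $1/(Cz)$, if $a=1$.*

*Proof.* Round $g$ down to a power of two. Round $a$ and $z$ up to powers of two $a',z'\ge2$. For task 1, use Lemma 4.5 with $(a,c,z)$ set to $(a',a',2z')$. For task 2, use it with $(a',z',2z')$. For task 3, use Lemma 4.6 with $z'$. Lemma 4.4 bounds the size and the relaxation time. ∎

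**Proof of Theorem 4.1.** Replace $n$, $m$ and $\varepsilon$ by $n/(2C)$, $m/C$ and $2C\varepsilon$. This changes $F_{\rm add}$ and $F_{\rm rel}$ by constant factors and preserves the condition $\varepsilon\ge1/n$. For large $C_0$, we still have $n,m\ge1$, $\varepsilon\le1$ and $m=O(n^2)$.

It now suffices to find $g,a,z\ge1$ with a large product, subject to
$$g\le k,\qquad ga\le n,\qquad z\le n,\qquad gaz\le m,$$
and to the conditions for one of the three tasks. These are $a\le z$ and $az^2\le1/\varepsilon$ for task 1, $z\le a$ and $az^3\le1/\varepsilon^2$ for task 2, and $a=1$ and $z\le1/\varepsilon$ for task 3.

We can ignore the constraint $gaz\le m$ at first. If it fails, replace $(g,a,z)$ by $(g^\xi,a^\xi,z^\xi)$, with $\xi\in[0,1]$ chosen so that the product is $m$. All other constraints are preserved. In each case below, we take $g=\bar k$.

*Additive error.* Use task 1 with
$$a=\min\{\varepsilon^{-1/3},\,n/\bar k\},\qquad z=\min\{n,\,(a\varepsilon)^{-1/2}\}.$$
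Since $a\le n$ and $a^3\le1/\varepsilon$, we have $a\le z$. If $a=\varepsilon^{-1/3}$, then $z=a$ and $gaz=\bar k\varepsilon^{-2/3}$. Otherwise $gaz=\min\{n^2,\sqrt{n\bar k/\varepsilon}\}$. In both cases the product is $\Omega(F_{\rm add})$.

*Relative error.* There are three cases.

- If $\bar k\le n\varepsilon^2$, use task 2 with $a=\varepsilon^{-2}$ and $z=1$. The product is $\bar k/\varepsilon^2$.
- If $n\varepsilon^2\le\bar k\le n\sqrt\varepsilon$, use task 2 with $a=n/\bar k$ and $z=(\bar k/(n\varepsilon^2))^{1/3}$. The two bounds on $\bar k$ say exactly that $1\le z\le a$. The product is $(n^2\bar k/\varepsilon^2)^{1/3}$, which is at least $\bar k/\varepsilon$.
- If $\bar k\ge n\sqrt\varepsilon$, use task 3 with $z=1/\varepsilon\le n$. The product is $\bar k/\varepsilon$, which is at least $(n^2\bar k/\varepsilon^2)^{1/3}$.

In each case the product is $\Omega(F_{\rm rel})$. ∎

## 5 The Local Algorithm

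**High-level idea.** Let $T$ be the set of vertices in the listed pairs, which we call *terminals*. By Lemma 3.3, it suffices to estimate the entries $\mathbf H_i(s,t)$ for $s,t\in T$. We write $\mathbf H_i=\mathbf D^{-1}\mathbf A\mathbf D^{-1}\cdots\mathbf A\mathbf D^{-1}$ and replace each factor $\mathbf A$ by an independent sample of its entries.

The sampling rate at a vertex is the traffic it receives from $N$ walks per terminal and $q$ walks per remaining vertex. The walks from non-terminals are the source of the savings. They ensure that an edge is missed only if its endpoints have large degree and are unlikely to lead to any one vertex. In a simple graph, such edges contribute little variance to every pair.

**Theorem 5.1.** *Let $G$ have $n$ vertices and relaxation time at most $\kappa$. Let $T$ be a set of $\tau$ vertices, let $0<\varepsilon<1$, and let $\ell=\lceil\kappa\ln(4\kappa/\varepsilon)\rceil$. For suitable $N$ and $q$, Algorithm 1 estimates $R_G(s,t)$ for all distinct $s,t\in T$ simultaneously, with probability at least $9/10$. Its expected number of queries is*

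1. *$O\big(\ell^{7/2}\log(n\ell)\cdot(n+\sqrt{n\tau/\varepsilon})\big)$ for additive error $\varepsilon$;*
2. *$O\big(\ell^{3}\log(n\ell)\cdot(n+\tau/\varepsilon+(n^2\tau/\varepsilon^2)^{1/3})\big)$ for relative error $\varepsilon$.*

---

**Algorithm 1: EstEff-Batch$(G,T,\ell,N,q)$**, for integers $N\ge q\ge2\ell$

1. Query all degrees. Set $N_w=N$ for $w\in T$, and $N_w=q$ for $w\notin T$.
2. Let $r=\lceil4\ln(100n)\rceil$. From each vertex $w$, run $rN_w$ independent random walks of $\ell-1$ steps. Let $\nu(u)$ be the total number of visits to $u$, including visits at time $0$.
3. Set $\pi(u)=\min\{1,\,2\nu(u)/(r\deg(u))\}$ and $p(u,v)=1-(1-\pi(u))(1-\pi(v))$.
4. Repeat the following $\lceil8\ln(100n^2\ell)\rceil$ times, independently.
   - (a) For $j=1,\dots,\ell-1$, build a matrix $\tilde{\mathbf A}_j$ using fresh randomness. At each vertex $u$, form two independent random sets of list positions, each containing every position independently with probability $\pi(u)$. Query these positions. A neighbor $v$ found in the first set marks the ordered pair $(u,v)$, and one found in the second set marks $(v,u)$. Set $\tilde{\mathbf A}_j(u,v)=1/p(u,v)$ for marked pairs, and $0$ elsewhere.
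   - (b) With $\mathbf X_0=\mathbf D^{-1}$ and $\mathbf X_i=\mathbf X_{i-1}\tilde{\mathbf A}_i\mathbf D^{-1}$, compute $\mathbf X_i(s,t)$ for all $s,t\in T$ and $i<\ell$.
5. Let $\hat{\mathbf H}_i(s,t)$ be the median of the values of $\mathbf X_i(s,t)$. For each pair, return $\sum_{i<\ell}\big(\hat{\mathbf H}_i(s,s)-2\hat{\mathbf H}_i(s,t)+\hat{\mathbf H}_i(t,t)\big)$.

---

**Proof of Theorem 5.1.** Let $W=\sum_wN_w\le\tau N+nq$. Steps 1 and 2 use $O(r\ell W)$ queries. Since $\sum_u\nu(u)=r\ell W$, each matrix $\tilde{\mathbf A}_j$ needs $2\sum_u\deg(u)\pi(u)\le4\ell W$ queries in expectation. The total is
$$O(\ell^2W\log(n\ell)).\tag{5}$$

To analyze the error, define
$$\rho(u)=\sum_{w}N_w\sum_{j=0}^{\ell-1}\mathbf H_j(w,u),$$
and call $u$ *light* if $\rho(u)<1$.

**Claim 5.2.** *For all vertices $u,w$ and all $0\le j<\ell$:*

- *(a) $\mathbf H_j(w,u)\le\rho(u)/N_w$. In particular, $\rho(u)\ge N_u/\deg(u)\ge q/\deg(u)$.*
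- *(b) If $j\ge1$, then $\mathbf H_j(w,u)\le\rho(u)/(q\deg(w))$.*

*Proof.* Part (a) follows from the definition, taking $w=u$ and $j=0$ for the last statement. For (b), we have $\deg(w)\mathbf H_j(w,u)=\sum_{v\sim w}\mathbf H_{j-1}(v,u)$. The graph is simple, so each $v$ occurs at most once. The sum is therefore at most $\rho(u)/q$. ∎

The count $\nu(u)$ is a sum of independent variables in $[0,\ell]$, with mean $r\deg(u)\rho(u)\ge rq\ge2r\ell$. By Lemma A.1, it is below half its mean with probability at most $e^{-r/4}\le1/(100n)$. So with probability at least $0.99$,
$$\pi(u)\ge\min\{1,\rho(u)\}\quad\text{for all }u.$$
From now on, we fix an outcome of Step 2 with this property.

For an edge $uv$, the pair $(u,v)$ is marked through the first set at $u$ or the second set at $v$. Hence the entries of $\tilde{\mathbf A}_j$ are independent, and $\mathbb E\tilde{\mathbf A}_j=\mathbf A$. It follows that $\mathbb E\mathbf X_i=\mathbf H_i$. Since $p$ is symmetric, $\tilde{\mathbf A}_j^\top$ has the same law as $\tilde{\mathbf A}_j$. So $\mathbf X_i^\top$ has the same law as $\mathbf X_i$.

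Let $\sigma(u,v)=\mathrm{Var}\,\tilde{\mathbf A}_j(u,v)$, which equals $1/p(u,v)-1$ on edges. Let $\Lambda$ be the set of ordered pairs of adjacent light vertices. Then
$$\sigma(u,v)=0\ \text{ outside }\Lambda,\qquad\sigma(u,v)\le\frac1{\max\{\rho(u),\rho(v)\}}\ \text{ on }\Lambda.\tag{6}$$

Replacing the factors one at a time gives
$$\mathbf X_i-\mathbf H_i=\sum_{j=1}^i\mathbf X_{j-1}(\tilde{\mathbf A}_j-\mathbf A)\mathbf H_{i-j}.$$
The summands are martingale differences. Consequently, for all vertices $w,w'$,
$$\mathrm{Var}\,\mathbf X_i(w,w')=\sum_{j=1}^i\ \sum_{(u,v)\in\Lambda}\mathbb E\big[\mathbf X_{j-1}(w,u)^2\big]\,\sigma(u,v)\,\mathbf H_{i-j}(v,w')^2.\tag{7}$$

We first derive a coarse bound for all vertices. We then feed it back into (7) to get sharper bounds for terminals.

**Claim 5.3.** *For all vertices $w,u$ and all $0\le i<\ell$,*
$$\mathrm{Var}\,\mathbf X_i(w,u)\le\frac{2\ell\,\mathbf H_i(w,u)}{N_w\deg(u)}\qquad\text{and}\qquad\mathbb E\big[\mathbf X_i(w,u)^2\big]\le\frac{2\rho(u)\,\mathbf H_i(w,u)}{N_w}.$$

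*Proof.* The first inequality implies the second. Indeed, Claim 5.2(a) gives $\mathbf H_i(w,u)\le\rho(u)/N_w$ and $2\ell/\deg(u)\le q/\deg(u)\le\rho(u)$.

We prove the first inequality by induction on $i$. The variance is zero for $i=0$. For $i\ge1$, apply the second inequality at index $j-1<i$ in (7), together with (6) and (2). The $j$-th term is at most
$$\frac{2}{N_w\deg(w')}\sum_{(u,v)\in\Lambda}\mathbf H_{j-1}(w,u)\,\mathbf H_{i-j}(v,w')\le\frac{2\,\mathbf H_i(w,w')}{N_w\deg(w')}.$$
There are fewer than $\ell$ terms. ∎

**Claim 5.4.** *Let $s,t\in T$, possibly equal, and let $d=\min\{\deg(s),\deg(t)\}$. For $1\le i<\ell$,*
$$\mathrm{Var}\,\mathbf X_i(s,t)\le\frac{2\ell}{N^2q^2}\qquad\text{and}\qquad\mathrm{Var}\,\mathbf X_i(s,t)\le\frac1{d^2}\max\Big\{\frac{5\ell}{Nq^2},\ \frac1{N^2}\Big\}.$$

*Proof.* Let $V_j$ be the $j$-th term of (7) for $(w,w')=(s,t)$. By Claim 5.3 and (6),
$$V_j\le\frac2N\sum_{(u,v)\in\Lambda}\mathbf H_{j-1}(s,u)\,\mathbf H_{i-j}(v,t)^2.\tag{8}$$

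*The first bound.* Let $(u,v)\in\Lambda$. By Claim 5.2(a), both $u$ and $v$ have degree greater than $q$, and $\mathbf H_{i-j}(v,t)<1/N$. Therefore
$$V_j\le\frac2{N^2}\sum_{(u,v)\in\Lambda}\frac{\mathbf P^{j-1}(s,u)}{\deg(u)}\cdot\frac{\mathbf P^{i-j}(t,v)}{\deg(v)}\le\frac{2}{N^2q^2}\sum_{u,v}\mathbf P^{j-1}(s,u)\,\mathbf P^{i-j}(t,v)=\frac2{N^2q^2}.$$
Summing over $j$ proves the first bound.

*The second bound, for $i=1$.* The variance is $\sigma(s,t)/(\deg(s)\deg(t))^2$, which vanishes unless $(s,t)\in\Lambda$. In that case, Claim 5.2(a) and (6) give $d>N$ and $\sigma(s,t)\le d/N$. So the variance is at most $1/(Nd^3)\le1/(N^2d^2)$.

*The second bound, for $i\ge2$.* Suppose first that $j<i$. Claim 5.2(b) gives $\mathbf H_{i-j}(v,t)\le1/(qd)$ for light $v$. Moreover, $\sum_{(u,v)\in\Lambda}\mathbf H_{j-1}(s,u)\le1$ by (2). So (8) yields $V_j\le2/(Nq^2d^2)$.

For $j=i$, only $v=t$ contributes to (7). We have $\sigma(u,t)\le1/\rho(t)\le\deg(t)/N$, so
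$$V_i\le\frac1{N\deg(t)}\sum_{u\sim t,\ u\text{ light}}\mathbb E\big[\mathbf X_{i-1}(s,u)^2\big].$$
For light $u$, Claim 5.2(b) gives $\mathbf H_{i-1}(s,u)\le1/(qd)$. The variable $\mathbf X_{i-1}(s,u)$ has the same law as $\mathbf X_{i-1}(u,s)$. Applying the first inequality of Claim 5.3 to the latter gives
$$\mathbb E\big[\mathbf X_{i-1}(s,u)^2\big]\le\mathbf H_{i-1}(s,u)^2+\frac{2\ell\,\mathbf H_{i-1}(s,u)}{q\deg(s)}\le\frac{3\ell}{q^2d^2}.$$
Thus $V_i\le3\ell/(Nq^2d^2)$, and $\sum_jV_j\le5\ell/(Nq^2d^2)$. ∎

It remains to choose the parameters.

*Additive error.* Take
$$q=\max\Big\{2\ell,\ \Big\lceil\sqrt{\tfrac{\tau}{n\varepsilon}}\Big\rceil\Big\},\qquad N=\max\Big\{q,\ \Big\lceil\tfrac{23\ell^{3/2}}{\varepsilon q}\Big\rceil\Big\}.$$
The first bound of Claim 5.4 is then at most $(\varepsilon/(16\ell))^2$. Also $W=O(\ell n+\ell^{3/2}\sqrt{n\tau/\varepsilon})$.

*Relative error.* Take
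$$q=\Big\lceil\ell\cdot\max\Big\{2,\ \big(\tfrac{\tau}{n\varepsilon^2}\big)^{1/3}\Big\}\Big\rceil,\qquad N=\max\Big\{q,\ \Big\lceil\tfrac{16\ell}{\varepsilon}\Big\rceil,\ \Big\lceil\tfrac{1280\ell^3}{\varepsilon^2q^2}\Big\rceil\Big\}.$$
The second bound of Claim 5.4 is then at most $(\varepsilon/(16\ell d))^2$. Also $W=O\big(\ell\,(n+\tau/\varepsilon+(n^2\tau/\varepsilon^2)^{1/3})\big)$.

In both cases, (5) gives the stated number of queries.

By Chebyshev's inequality, each $\mathbf X_i(s,t)$ is within $\varepsilon/(8\ell)$ of its mean in the additive case, and within $\varepsilon/(8\ell d)$ in the relative case, with probability at least $3/4$. By Lemma A.1 and a union bound, all of the at most $n^2\ell$ medians meet these bounds with probability at least $0.99$.

On this event, the output for $(s,t)$ differs from the truncated sum in Lemma 3.3 by at most $\varepsilon/2$ in the additive case, and by at most $\varepsilon/(2d_{s,t})$ in the relative case. Lemma 3.3 and (1) complete the proof. ∎

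**Corollary 5.5.** *For sufficiently small $\varepsilon$, the $k$-pair problem can be solved at cost $F_{\rm add}\cdot\mathrm{poly}(\kappa\log(n/\varepsilon))$ for additive error, and at cost $F_{\rm rel}\cdot\mathrm{poly}(\kappa\log(n/\varepsilon))$ for relative error. All estimates are simultaneously correct with probability at least $9/10$.*

*Proof.* If the minimum defining $F_{\rm add}$ or $F_{\rm rel}$ is $m$, read the whole graph.

Otherwise, suppose that $k\le n\varepsilon^{1/3}$ in the additive case, or $k\le n\varepsilon^2$ in the relative case. The minimum is then $k\varepsilon^{-2/3}$ or $k/\varepsilon^2$, respectively. Apply Theorem 3.4 to each pair, taking the median of $O(\log n)$ runs.

For larger $k$, the last term of the minimum is within a factor of two of the minimum. Apply Theorem 5.1 with $\tau\le2\bar k$. Its additive term $n$ is absorbed, because $n\le\sqrt{n\bar k/\varepsilon}$ or $n\le(n^2\bar k/\varepsilon^2)^{1/3}$, respectively. ∎

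## 6 Conclusion

We determined how many adjacency list queries are needed to estimate $k$ effective resistances in a rapidly mixing graph, up to a factor $\mathrm{poly}(\kappa\log(n/\varepsilon))$. The result covers all small additive errors, and small relative errors $\varepsilon\ge1/n$. It identifies the number of pairs up to which separate local computations are nearly optimal, and it shows how much sharing saves after that.

Three questions remain. First, we have not determined the dependence on $\kappa$, which is known for one pair [7]. Second, evaluating Step 4(b) directly takes about $\tau$ times as many operations as there are queries, and we do not know the optimal running time. Third, our proofs of the terms $\sqrt{nk/\varepsilon}$ and $k/\varepsilon$ use the cost of finding an entry in an unsorted list. The answer may change if the algorithm can test adjacency directly.

## A Concentration and anti-concentration bounds

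**Lemma A.1** (Chernoff–Hoeffding; see [9, Theorem 1.1]).

1. *If $X$ is a sum of independent random variables with values in $[0,M]$, then $\Pr[X\le\mathbb EX/2]\le\exp(-\mathbb EX/(8M))$.*
2. *If each of $r$ independent random variables lies in an interval $I$ with probability at least $3/4$, then their median lies outside $I$ with probability at most $e^{-r/8}$.*

**Lemma A.2** (Sperner, Erdős [11]). *Let $r\ge1$, and order $\{0,1\}^r$ coordinatewise. If every chain in $S\subseteq\{0,1\}^r$ has at most $j$ elements, then $|S|/2^r\le j\cdot\min\{1/2,\,r^{-1/2}\}$.*

*Proof.* Group the elements of $S$ by the length of the longest chain in $S$ that ends at them. This partitions $S$ into at most $j$ antichains. By Sperner's theorem, each has size at most $\binom r{\lfloor r/2\rfloor}\le2^r\min\{1/2,\,r^{-1/2}\}$. ∎
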